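# The Worst-Case Length of Selection Intervals for Forward Stepwise and Least Angle Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how short a conditionally valid confidence interval can be after $k$ steps of a sequential regression procedure, in a Gaussian model with known variance. For $k\ge3$ and $p\ge 8k$, we construct full-rank but highly collinear designs with at most $p$ predictors. On them, every interval with coverage $1-\alpha>3/4$, conditional only on the unordered selected set, has median length at least of order $\lfloor p/4k\rfloor^{d}/\sqrt{\log k}$ standard errors. Here $d=k-1$ for forward stepwise regression, and $d=\lceil k/2\rceil$ for least angle regression and the lasso path. In particular, the length can be exponential in the sample size.

For fixed $k$, the exponents are sharp for forward stepwise and least angle regression. Truncated Gaussian intervals attain them on every design in which any $k+1$ columns are linearly independent, up to factors polylogarithmic in $p$ and, for least angle regression, in the norm of the mean.

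## 1 Introduction

Let $X\in\mathbb R^{n\times p}$ be a fixed matrix of predictors, and let the response be
$$y\sim N(\theta,I),\qquad \theta\in\mathbb R^n,$$
where the known noise variance has been scaled to one. Suppose we run $k$ steps of forward stepwise regression (FS), least angle regression (LAR), or the lasso path. Tibshirani et al. (2016) showed that the selection events are polyhedra. From this they derived a truncated Gaussian (TG) interval for the projected coefficient of the last variable to enter, with exact conditional coverage on any design in general position.

TG intervals are often wide. They condition on the order of entry, on the signs, and on the part of $y$ orthogonal to the contrast, so one may hope that less conditioning would do much better. We show that, in the worst case and for fixed $k$, it does not for FS or LAR.

As an illustration, take $k=10$, at most 1000 predictors, and 95% coverage. Table 1 evaluates our lower bounds. They apply to every conditionally valid interval, even one that conditions only on which ten variables were chosen.

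| Interval | Length, in standard errors |
|---|---|
| Naive, ignoring selection | $3.92$ |
| Bonferroni over all models (marginally valid) | less than $25$ |
| Any conditionally valid interval after LAR | more than $8\times10^{3}$ |
| Any conditionally valid interval after FS | more than $3\times10^{9}$ |

*Table 1: The last two rows hold with probability at least 0.8 on the designs of Theorem 1, with $m=25$ and $\delta=0.1$.*

On our FS design, each step reveals one more digit of the same linear statistic. After $k-1$ steps the selected set almost determines that statistic, so its conditional law says almost nothing about its mean. LAR can also be made to reveal digits, but it needs two steps for each one. Our main technical result is that, up to logarithmic factors, no design lets it go faster.

### 1.1 Related work

Kivaranovic and Leeb (2021) proved that the sign-conditional lasso intervals of Lee et al. (2016) have infinite expected length. They also described the extreme quantiles of the length for a fixed truncation set. These results concern the upper tail of one construction, whereas we study the typical length of all constructions as $p$ and $k$ grow. Bachoc et al. (2020) found long TG intervals after LAR in simulations with correlated designs. Fithian et al. (2014) explain such behavior through the information left over after selection.

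The closest work is Ota (2027), on the lasso at a fixed penalty with i.i.d. Gaussian designs and $p$ proportional to $n$. There, TG intervals are typically of order $\sqrt n$ times the naive length, and this order is unavoidable if one conditions on the signs. Without the signs, and when $p/n$ has a limit in $(0,1)$, conservative intervals achieve expected length $O(\log n)$. For sequential procedures on general designs, our lower bounds are exponential and need neither signs nor exact coverage.

Several ideas are borrowed. Lemma 1 is a two-point argument in the style of Le Cam. Designs with widely separated scales were used by Gärtner et al. (2012) and Mairal and Yu (2012) to produce regularization paths with exponentially many segments. Our LAR design iterates a sawtooth map, as in work on deep networks (Montúfar et al., 2014; Telgarsky, 2016). The upper bounds use inequalities of Ledoux (1994) and Nazarov (see Klivans et al., 2008), and Lemma 5 adapts Nazarov's normal-cone argument.

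### 1.2 Notation and outline

For an active list $A$ with signs $s_A$, let $P_A^\perp$ be the projection orthogonal to the columns of $X_A$. FS adds the column with the largest *score* $|X_j^TP_A^\perp y|/\|P_A^\perp X_j\|$. LAR (Efron et al., 2004) decreases $\lambda$ and follows the residual
$$r(\lambda)=\lambda (X_A^+)^Ts_A+P_A^\perp y. \tag{1}$$
It adds a column when the constraint $|X_j^Tr(\lambda)|\le\lambda$ becomes tight. The lasso path also deletes a variable when its coefficient reaches zero.

We write $\phi$ for the standard Gaussian density in any dimension, $\bar\Phi$ for the normal survival function, and $|I|$ for the length of an interval. The letter $C$ denotes absolute constants.

Section 2 states the results. Section 3 relates interval length to the geometry of selection events. Sections 4 and 5 prove the lower and upper bounds, and Section 6 is a discussion. One proof is deferred to the appendix.

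## 2 Summary of results

We assume throughout that
$$p\ge k+1,\quad\text{and any $k+1$ columns of $X$ are linearly independent.} \tag{G}$$
Then ties in the first $k$ steps of FS and LAR have probability zero. The *path* after $\ell$ steps is the ordered list of entered variables and their signs. A *cell* is the set of $y$ giving a particular path.

Let $\hat M$ be the unordered active set after $k$ steps. Let $\hat v$ be the last column to enter, projected orthogonally to the other active columns and normalized. Then $\hat v^T\theta$ is the projected coefficient of the last variable, in units of its standard error. We call an interval $I=I(y)$ *conditionally valid* if
$$\mathbb P_\theta\big(\hat v^T\theta\in I\,\big|\,\hat M=M\big)\ge1-\alpha \tag{2}$$
for all $\theta$ and all sets $M$ of size $k$ selected with positive probability. The equal-tailed TG interval $I^{\rm TG}$ satisfies (2), by marginalization.

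**Theorem 1 (Lower bounds for all conditional intervals).** *Let $k\ge3$ and $m\ge2$ be integers, let $0<\delta<1$, and put $\tau=\sqrt{2\log(4(k+1)/\delta)}$. Let $d=k-1$ for FS, and $d=\lceil k/2\rceil$ for LAR and the lasso. For each procedure there are an invertible design with $n=p\le4km$ and unit-norm columns, and a mean with $\|\theta\|\le16\tau k^{3/2}$, such that every conditionally valid interval satisfies*
$$\mathbb P_\theta\Big(|I|\ge\frac{\delta\,m^d}{32\tau}\Big)\ge1-2\alpha-\delta .$$

**Remark 1.** With $m=2$ the bound is exponential in $n$, although $\|\theta\|$ is only polynomial. By contrast, the interval $\hat v^Ty\pm\sqrt{2\log(2p^k/\alpha)}$ covers $\hat v^T\theta$ marginally on every design, by a union bound. So requiring conditional rather than marginal coverage can cost an exponential factor.

**Theorem 2 (TG intervals after FS).** *For $k\ge2$, every $X$ satisfying (G), every $\theta$, and $0<\delta<1$,*
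$$\mathbb P_\theta\Big(|I^{\rm TG}|>C\log(2e/\alpha)\,\frac{(2p)^{k-1}\sqrt{\log p}}{\delta}\Big)\le\delta .$$

**Theorem 3 (TG intervals after LAR).** *For each $k\ge 2$ there is a constant $C_k$ such that, for every $X$ satisfying (G), every $\theta$, and $0<\delta<1$,*
$$\mathbb P_\theta\bigg(|I^{\rm TG}|>C_k\log(2e/\alpha)\Big(\frac p\delta\,\log^3\frac{2p(1+\|\theta\|)}{\delta}\Big)^{\lceil k/2\rceil}\bigg)\le\delta .$$

To compare the bounds, define
$$\mathcal L(p)=\sup_X\ \inf_I\ \sup_{\|\theta\|\le R_p}\ \operatorname{median}_\theta|I| .$$
Here $X$ ranges over designs satisfying (G) with at most $p$ columns, and $I$ over conditionally valid intervals. Taking $m=\lfloor p/4k\rfloor$ and $\delta<1/2-2\alpha$ in the three theorems gives the following.

**Corollary 1 (Sharp exponents).** *Fix $k\ge3$ and $\alpha<1/4$. Let $p\to\infty$ and $R_p\to\infty$ with $\log R_p=p^{o(1)}$. Then*
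$$\mathcal L(p)=p^{\,k-1+o(1)}\ \text{ for FS},\qquad \mathcal L(p)=p^{\lceil k/2\rceil+o(1)}\ \text{ for LAR},$$
*and TG intervals attain both rates. For FS one may also take $R_p=\infty$.*

## 3 Interval length and the geometry of selection events

### 3.1 Thin events force long intervals

Our examples are families of designs of a fixed size, indexed by $\eta\to0$. In conditions (a) and (b) below, how small $\eta$ must be may depend on $y$.

**Lemma 1 (Thin selection events).** *Let $\mathcal M$ be a family of sets of size $k$. Let $g$ and $w_M$, $M\in\mathcal M$, be unit vectors, let $\varepsilon>0$, and let $E$ be an event with $\mathbb P_\theta(E)\ge1-\delta/2$. Suppose none of these depends on $\eta$, and that:*

*(a) for almost every $y$ and all small $\eta$, $\hat M\in\mathcal M$ implies $|w_{\hat M}^Ty|\le\varepsilon|g^Ty|$;*

*(b) for almost every $y\in E$ and all small $\eta$, we have $\hat M\in\mathcal M$ and $|w_{\hat M}^T\hat v|\ge1/2$.*

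*Then for all small $\eta$, every conditionally valid interval satisfies*
$$\mathbb P_\theta\Big(|I|\ge\frac{\delta}{8\varepsilon(1+|g^T\theta|)}\Big)\ge1-2\alpha-\delta .$$

*Proof.* Put $t=\delta/\{4\varepsilon(1+|g^T\theta|)\}$, $\theta_M=\theta+tw_M$, and $Z_M=\exp(tw_M^Ty)$. Given $\hat M=M$, the law of $y$ under $\theta_M$ has density $Z_M/\mathbb E_\theta[Z_M\mid\hat M=M]$ relative to its law under $\theta$. By the triangle inequality, the total variation distance between these laws is at most $\mathbb E_\theta[\,|Z_M-1|\mid\hat M=M]$. Applying (2) at each $\theta_M$ and summing over $M$ gives
$$\mathbb P_\theta\big(\hat M\in\mathcal M,\ \hat v^T\theta_{\hat M}\notin I\big)\le\alpha+\mathbb E_\theta\big[\,|Z_{\hat M}-1|;\ \hat M\in\mathcal M\big].$$

The integrand is dominated by $1+e^{t\|y\|}$. By (a) and Fatou's lemma, the last term has limit superior at most
$$\mathbb E_\theta e^{t\varepsilon|g^Ty|}-1\le e^{\delta/4}-1<\delta/2 .$$
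Here we used $\mathbb Ee^{a|N(0,1)|}=2\Phi(a)e^{a^2/2}\le e^a$ for $0\le a\le1/4$.

Now combine this with (2) at $\theta$ and with (b). For small $\eta$, with probability at least $1-2\alpha-\delta$, the interval contains both $\hat v^T\theta$ and $\hat v^T\theta_{\hat M}$, and these differ by at least $t/2$. ∎

**Remark 2.** Condition (a) concerns the whole sample space. Another order of entry that is very unlikely under $\theta$ could dominate the conditional law under $\theta_M$, so our constructions must control all orders and signs.

### 3.2 A margin gives short intervals

**Lemma 2 (Length of the TG interval).** *If the cell of $y$ contains $y\pm\varepsilon\hat v$, where $0<\varepsilon\le1$, then $|I^{\rm TG}|\le2\log(2e/\alpha)/\varepsilon$.*

*Proof.* Let $x=\hat v^Ty$, and let $\mu$ be the lower confidence limit. The truncated survival function at $x$ increases with both truncation limits, and the lower truncation limit is at most $x-\varepsilon$. Since the normal hazard rate at $u$ is at least $u$,
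$$\frac\alpha2\le\frac{\bar\Phi(x-\mu)}{\bar\Phi(x-\varepsilon-\mu)}\le e^{-\varepsilon(x-\mu-\varepsilon)} .$$
Thus $x-\mu\le\varepsilon+\log(2/\alpha)/\varepsilon$. The upper confidence limit is handled symmetrically. ∎

For a polyhedron $\mathcal P$, let $\Gamma_\theta(\mathcal P)=\int_{\partial\mathcal P}\phi(y-\theta)$ be its Gaussian surface area. Call $(y,y')$ an *$\varepsilon$-pair* if the two vectors are jointly Gaussian, each is $N(\theta,I)$, and their cross-covariance is $(1-\varepsilon^2)I$, with $0<\varepsilon\le 1$. We use two published facts.

- **Nazarov's inequality** (see Klivans et al., 2008). If $\mathcal P$ is an intersection of $q\ge2$ halfspaces, then $\Gamma_\theta(\mathcal P)\le\sqrt{2\log q}+2$.
- **Ledoux's inequality** (Ledoux, 1994). For an $\varepsilon$-pair,
$$\mathbb P(y\in\mathcal P,\ y'\notin\mathcal P)\le\frac{\arccos(1-\varepsilon^2)}{\sqrt{2\pi}}\,\Gamma_\theta(\mathcal P)\le\varepsilon\,\Gamma_\theta(\mathcal P).$$

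Let $S_\ell(\varepsilon)$ be the probability that the members of an $\varepsilon$-pair have different paths after $\ell$ steps.

**Lemma 3 (Stability gives a margin).** *If the cells after $\ell$ steps are convex, then $y$ lies within $\varepsilon$ of the boundary of its cell with probability at most $50S_\ell(\varepsilon)+n\varepsilon^2$.*

*Proof.* For such a $y$, its cell lies in a halfspace $\{z:\nu^Tz\le\nu^Ty+\varepsilon\}$ with $\|\nu\|=1$. Write
$$y'-y=-\varepsilon^2(y-\theta)+\varepsilon\sqrt{2-\varepsilon^2}\,\xi,$$
with $\xi$ standard normal and independent of $y$. If $\|y-\theta\|\le1/\varepsilon$, then $y'$ leaves the cell whenever $\nu^T\xi>2$, which has probability more than $1/50$. Finally, $\mathbb P(\|y-\theta\|>1/\varepsilon)\le n\varepsilon^2$. ∎

## 4 Lower bounds for FS, LAR, lasso

We now prove Theorem 1. Both designs are first written in $\mathbb R^{k+1}$, with basis $e_0,\dots,e_k$. We then pad with zeros to reach $\mathbb R^p$, perturb the columns to make the matrix invertible, and normalize them. The perturbation can be as small as we like, and we specify its size in each case.

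We use the event
$$E=\Big\{\max_{0\le i\le k}|y_i-\theta_i|\le\tau\Big\},$$
which has probability at least $1-\delta/2$. All limits are as $\eta\to0$ with $k,m,y$ fixed. There are finitely many paths, so we may argue along sequences of $\eta$ on which the path of $y$ is constant.

### 4.1 A design for FS

Let $h_\ell=1/(8km^\ell)$. Take the columns
$$X_{\ell,j}=e_\ell+jh_\ell e_0\quad(1\le\ell\le k-1,\ |j|\le m+1),\qquad X_\pm=e_0\pm\eta e_k .$$
There are $(k-1)(2m+3)+2\le4km$ of them. We call $\ell$ the *block* and the integer $j$ the *digit*. Set $\theta_0=\theta_k=0$, and $\theta_\ell=4\tau(4k-\ell)$ for $1\le \ell\le k-1$. Let $\mathcal M$ consist of the sets containing one of $X_\pm$ and one column from each block, with all digits satisfying $|j|\le m$.

For almost every $y$, each comparison of scores below has a margin of order at least $\eta$. The projected columns involved have norms bounded away from zero. Hence a perturbation of size $o(\eta)$ changes none of these comparisons, and we omit it from the notation.

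**The choice of a digit.** Suppose the active columns come from distinct blocks $\ell\in B$, with digits $j_\ell$. Put
$$c=\Big(1+\sum_{\ell\in B}j_\ell^2h_\ell^2\Big)^{-1/2},\qquad w=c\Big(e_0-\sum_{\ell\in B}j_\ell h_\ell e_\ell\Big),\qquad\rho=w^Ty,$$
and note that $c\ge0.99$. The vectors $w$ and $e_\ell$, $\ell\in\{1,\dots,k\}\setminus B$, form an orthonormal basis of the orthocomplement of the active columns. The projection of $e_0$ onto this space is $cw$.

For a new block $\ell$, the column $X_{\ell,j}$ therefore projects to $e_\ell+cjh_\ell w$. Adding it replaces $\rho$ by
$$\rho'=\frac{\rho-cjh_\ell y_\ell}{\sqrt{1+c^2j^2h_\ell^2}},$$
and its squared score is $y_\ell^2+\rho^2-\rho'^2$. Now $|\rho'|$ is the distance from the point $(y_\ell,\rho)$ to the line through the origin with slope $cjh_\ell$. So within a block, FS picks the nearest line. This has three consequences:

1. Always $|\rho'|\le|\rho|$, since $j=0$ is available.
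2. If the chosen digit has $|j|\le m$, then the point lies between the lines $j-1$ and $j+1$, so $|\rho'|\le h_\ell|y_\ell|$.
3. If $|\rho|\le cmh_\ell|y_\ell|$, then the chosen digit has $|j|\le m$, and $|\rho'|\le h_\ell|y_\ell|/2$.

For $M\in\mathcal M$, let $w_M$ be the vector $w$ formed from all $k-1$ digits of $M$.

**Condition (a).** Suppose $\hat M\in\mathcal M$. We claim that $X_\pm$ entered last. Otherwise the next column came from a new block $\ell$, whose members then project to $e_\ell\mp\eta jh_\ell(e_k+o(1))$. Their scores are
$$|y_\ell|\mp\eta jh_\ell\operatorname{sign}(y_\ell)\,y_k+o(\eta).$$
If $y_\ell y_k\ne0$, the maximum is at $|j|=m+1$ for small $\eta$, a contradiction.

So the blocks entered first, in some order. By consequence 2 at the entry of block $k-1$, and consequence 1 afterwards,
$$|w_{\hat M}^Ty|\le h_{k-1}|y_{k-1}| .$$

**Condition (b).** On $E$, the values $y_1,\dots,y_{k-1}$ lie in $[12k\tau,16k\tau]$ and decrease with gaps of at least $2\tau$. We show by induction that step $\ell\le k-1$ picks a digit $|j|\le m$ from block $\ell$ and leaves $|\rho|\le\tau m^{-\ell}$. Initially $|\rho|=|y_0|\le\tau$.

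At step $\ell$, block $\ell$ offers a score of at least $y_\ell$. A later block $\ell'$ offers at most $y_{\ell'}+\tau<y_\ell$. The earlier blocks and $X_\pm$ offer at most $2\tau$. So block $\ell$ wins. Since $cmh_\ell y_\ell\ge\tau m^{1-\ell}$, consequence 3 gives $|j|\le m$ and $|\rho'|\le\tau m^{-\ell}$.

At step $k$, every remaining block column has score $|\rho|$. The better of $X_\pm$ has score $|\rho|+\eta|y_k|/c+o(\eta)$, so it enters. Thus $\hat M\in\mathcal M$ and $\hat v\to w_{\hat M}$.

Lemma 1, with $g=e_{k-1}$ and $\varepsilon=h_{k-1}$, now gives length at least $\delta m^{k-1}/(16\tau)$. This proves Theorem 1 for FS.

### 4.2 A design for LAR

First let $k=2d-1\ge3$ be odd. We use $k$ blocks, and say that block $\ell$ has *level* $i=\lceil\ell/2\rceil$. Put $\eta_i=\eta^{3^i}$ and
$$f_1=me_k,\qquad f_{i+1}=\frac{2m}{\eta_i}(e_{2i}-e_{2i-1})\quad(1\le i<d).$$
Block $\ell$, at level $i$, consists of the columns
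$$X_{\ell,j}=e_\ell+\eta_i\Big(jf_i-\frac{j^2}2e_0\Big),\qquad |j|\le m+2,\quad j\equiv\ell\pmod 2 .$$
There are at most $k(m+3)\le 4km$ columns.

The vectors $e_\ell,f_i,e_0$ are orthogonal, and $\eta_i^2\|f_i\|^2=o(\eta_i)$. So $X_{\ell,j}\to e_\ell$, and normalizing changes this column by $o(\eta_i)$. We take the perturbation to be $o(\eta_d)$. Set $\theta_0=7\tau$ and $\theta_\ell=4\tau(k+1-\ell)$ for $\ell\ge1$.

Define the sawtooth iterates
$$x_1=my_k/y_0,\qquad x_{i+1}=m\{2\operatorname{dist}(x_i,2\mathbb Z)-1\}.$$
Excluding a null set, assume that $|y_0|,\dots,|y_k|$ are distinct and nonzero, and that no $x_i$ is an integer. Replacing $y$ by $-y$ changes neither $\hat M$ nor the $x_i$, so assume also that $y_0>0$.

**The choice of a digit.** We follow $z(t)=t\,r(1/t)$ as the time $t=1/\lambda$ increases from the first knot. A column enters when $|X_{\ell,j}^Tz|$ reaches 1.

While the active columns come from distinct blocks, they converge to distinct basis vectors. By (1), a new block $\ell$ can then enter only at time $1/|y_\ell|+o(1)$, with the sign of $y_\ell$. Moreover, uniformly over these times,
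$$z_0=ty_0+o(1),\qquad z_\ell=\operatorname{sign}(y_\ell)\min\{t|y_\ell|,1\}+o(1)\quad(\ell\ge1). \tag{3}$$
Writing $\xi_i(t)=f_i^Tz(t)/z_0(t)$, we have
$$X_{\ell,j}^Tz=z_\ell+\eta_iz_0\big(j\xi_i-j^2/2\big)+o(\eta_i). \tag{4}$$

Suppose that $\xi_i=x_i+o(1)$ over a period of time. By (4), a level-$i$ block entering in this period with positive sign takes its digit nearest to $x_i$. Suppose blocks $2i-1$ and $2i$ have done so, and that their digits $j$ (odd) and $j'$ (even) are the two integers adjacent to $x_i$. Both active constraints equal 1, so subtracting them in (4) gives, for the rest of the period,
$$\xi_{i+1}=2m(j-j')\Big(x_i-\frac{j+j'}2\Big)+o(1)=x_{i+1}+o(1). \tag{5}$$
Each pair of steps thus applies the sawtooth map once.

**Condition (a).** Suppose $\hat M$ has one column from each block, with digits $|j_\ell|\le m$. When block $\ell$ entered, with sign $s$, its digit beat both $j_\ell\pm2$. By (4),
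$$s\{\pm2(\xi_i-j_\ell)-2\}\le o(1).$$
Adding the two inequalities shows that $s=1$. It follows that $|\xi_i-j_\ell|\le1+o(1)$.

In particular, $\xi_i$ is bounded at that time. For $i\ge2$ this forces $z_{2i-2}-z_{2i-3}\to0$. By (3) and the distinctness of the $|y_\ell|$, both blocks of level $i-1$ must already be active. So the levels enter in order, and block $k$ enters last.

By (3), $\xi_1=x_1+o(1)$ up to the last entry. Applying (5) inductively, the two digits at each level $i<d$ are the integers adjacent to $x_i$, and $|x_d-j_k|\le1$.

Let $\mathcal M$ consist of the sets with one column from each block, all digits in $[-m,m]$, and consecutive digits at each level $i<d$. For $M\in\mathcal M$, invert the affine maps in (5):
$$x_d^M=j_k,\qquad x_i^M=\frac{j_{2i-1}+j_{2i}}2+\frac{(j_{2i-1}-j_{2i})\,x_{i+1}^M}{2m}.$$
Then $|x_1^M|\le m$. We have shown that $\hat M=M$ implies $|x_1-x_1^M|\le(2m)^{1-d}$. Let $w_M$ be the unit vector along $e_k-(x_1^M/m)e_0$. Then
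$$|w_{\hat M}^Ty|\le2(2m)^{-d}|y_0| .$$

**Condition (b).** On $E$ we have $y_1>\dots>y_k>0$, $y_0>0$, and $|x_i|<m$ for all $i$. Suppose the first $\ell<k$ steps took one column from each of blocks $1,\dots,\ell$, in order, each with its nearest digit. By (3) and (5), until the next knot we have $\xi_i=x_i+o(1)$ for all $i\le\lceil(\ell+1)/2\rceil$.

Consider an active block of level $i$ with digit $j$. By (4), its column with another digit $a$ has inner product with $z$ equal to
$$1-\eta_iz_0\{(x_i-a)^2-(x_i-j)^2\}/2+o(\eta_i).$$
This lies in $(-1,1)$, so that column does not enter. The next entry therefore comes from block $\ell+1$, with its nearest digit, which lies in $[-m,m]$. By induction, $\hat M\in\mathcal M$. Also $\hat v\to e_k$, and $w_M^Te_k\ge1/\sqrt2$.

Lemma 1, with $g=e_0$ and $\varepsilon=2(2m)^{-d}$, gives length at least $\delta(2m)^d/(128\tau)\ge\delta m^d/(32\tau)$.

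### 4.3 Even step numbers, and the lasso

For even $k\ge4$, take the design for $k-1$ steps. Add one new coordinate with mean $4\tau k$, and add its basis vector as a new column. Include this column in every member of $\mathcal M$. It is orthogonal to all other columns, so it does not affect their path, and (a) still holds. On $E$ it enters first, so (b) still holds. The exponent is $\lceil (k-1)/2\rceil=k/2$.

If the lasso has $k$ active variables after $k$ steps, then it has made no deletion and agrees with LAR. This gives (a). On $E$, the active Gram matrices along the LAR path tend to the identity. Hence $(X_A^TX_A)^{-1}s_A$ has signs $s_A$, all active coefficients move away from zero, and the lasso makes no deletion. This gives (b), and completes the proof of Theorem 1. ∎

## 5 Upper bounds for the TG intervals

The paths and intervals depend only on the projection of $y$ onto the column space of $X$. After projecting, and padding with zero rows if necessary, we may assume that $n=p$.

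### 5.1 The bound for FS

After $k-1$ steps there are at most $(2p)^{k-1}$ cells, each an intersection of at most $2pk$ halfspaces (Tibshirani et al., 2016, Section 4.1). By the inequalities of Nazarov and Ledoux, and Lemma 3, $y$ is within $\varepsilon$ of the boundary of this cell with probability at most $C\varepsilon(2p)^{k-1}\sqrt{\log p}$.

The last step costs no further factor of $p$. Fix a path of length $k-1$. Let $u_1,\dots,u_N$, with $N\le2p$, be the remaining columns, projected, normalized, and taken with both signs. Then $u_j$ wins exactly when
$$Z_j:=u_j^Ty\ \ge\ V_j:=\max_{i\ne j}\frac{u_i^T(y-Z_ju_j)}{1-u_i^Tu_j},$$
and $V_j$ is independent of $Z_j$.

The normal hazard rate at $x$ is at most $1+x_+$. Splitting according to whether $V_j-u_j^T\theta$ exceeds $\sqrt{2\log p}$, we get, for $\varepsilon\le1$,
$$\mathbb P(V_j\le Z_j\le V_j+\varepsilon)\le\varepsilon\big(2+\sqrt{2\log p}\big)\mathbb P(Z_j\ge V_j)+\frac{\varepsilon}{2p}.$$
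The sum over $j$ is at most $\varepsilon(3+\sqrt{2\log p})$.

Summing over the paths of length $k-1$, the cell after $k$ steps contains $y\pm\varepsilon\hat v$ except with probability $C\varepsilon(2p)^{k-1}\sqrt{\log p}$. Lemma 2 now gives Theorem 2. ∎

### 5.2 The bound for LAR

Fix a path $(A,s_A)$ of length $\ell$, and let $L$ be the range of $P_A^\perp$. Index the remaining signed columns $sX_j$ by $i=1,\dots,N$, and put
$$x_i=sP_A^\perp X_j,\qquad c_i=1-sX_j^T(X_A^+)^Ts_A . \tag{6}$$
The constraint for $i$ reads $x_i^Tr(\lambda)\le c_i\lambda$.

Tibshirani et al. (2016) condition not only on the path but also on which ratios $x_i^Ty/c_i$ lie below the current knot $\lambda_\ell$. Almost surely $x_i^Ty<c_i\lambda_\ell$, so this is decided by the signs of the $c_i$. Their polyhedra are therefore our cells, up to null sets.

Two more steps can split a cell into order $p^2$ pieces. The key fact is that the total surface area of these pieces is nearly linear in $p$.

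**Lemma 4 (Two steps of LAR).** *Suppose $X$ is invertible, $p\ge\ell+3$, and all $c_i\neq0$. There are polyhedral cones $\mathcal C_{ja}\subset L$ with the following properties. For almost every $y$ with path $(A,s_A)$, the next two signed columns are $j,a$ if and only if $P_A^\perp y\in\mathcal C_{ja}$. For every $\vartheta\in L$,*
$$\sum_{j,a}\Gamma_\vartheta(\mathcal C_{ja})\le Cp\log^3(2p+\|\vartheta\|).$$

The proof is in Appendix A. Because the bound depends only logarithmically on the mean, we can apply it repeatedly at smaller and smaller noise levels.

*Proof of Theorem 3.* Under (G), the path of almost every $y$ is locally constant in $X$. So $S_k(\varepsilon)$ is continuous in $X$. In bounding it, we may therefore assume that $X$ is invertible and that all the numbers $c_i$, for all paths, are nonzero.

Let $\zeta,\xi,\xi^\circ$ be independent standard normal vectors. Let $(\xi,\xi')$ be an $\varepsilon'$-pair with mean zero, independent of $(\zeta,\xi^\circ)$. Set
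$$\vartheta=\theta+\sqrt{1-\varepsilon^2}\,\zeta,\qquad (y,y',y^\circ)=(\vartheta+\varepsilon\xi,\ \vartheta+\varepsilon\xi',\ \vartheta+\varepsilon\xi^\circ).$$
Then $(y,y^\circ)$ and $(y',y^\circ)$ are $\varepsilon$-pairs, and $(y,y')$ is an $\varepsilon\varepsilon'$-pair. Except with probability $2S_\ell(\varepsilon)$, all three vectors share their first $\ell$ steps.

Condition on $(\vartheta,y^\circ)$, and take the cones of Lemma 4 for the path of $y^\circ$. The vectors $P_A^\perp y/\varepsilon$ and $P_A^\perp y'/\varepsilon$ form an $\varepsilon'$-pair with mean $P_A^\perp\vartheta/\varepsilon$. Cones are invariant under scaling, so Ledoux's inequality and Lemma 4 apply. Averaging over $\vartheta$ with Jensen's inequality gives, for $\ell+2\le k$,
$$S_{\ell+2}(\varepsilon\varepsilon')\le2S_\ell(\varepsilon)+C\varepsilon'p\log^3\Big(2p+\frac{\|\theta\|+\sqrt p}{\varepsilon}\Big). \tag{7}$$
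Also $S_0=0$, and $S_1(\varepsilon)\le C\varepsilon p\sqrt{\log p}$ by the inequalities of Nazarov and Ledoux.

Let $H=\log(2p(1+\|\theta\|)/\delta)$, $d=\lceil k/2\rceil$, and $\varepsilon_0=\delta/(KpH^3)$, where $K\ge2$. Iterate (7) with $\varepsilon'=\varepsilon_0$, starting from $S_0(1)$ if $k$ is even and from $S_1(\varepsilon_0)$ if $k$ is odd. Each logarithm that appears is at most $CkH(1+\log K)$. Hence
$$S_k(\varepsilon_0^d)\le C\,2^kk^3\,\delta\,(1+\log K)^3/K\le\delta/100,$$
if $K$ is large enough in terms of $k$. By Lemma 3, $y$ is farther than $\varepsilon_0^d$ from the boundary of its cell with probability at least $1-\delta$. Lemma 2 finishes the proof. ∎

## 6 Discussion

For fixed $k\ge3$, TG intervals after FS and LAR have the best possible worst-case exponent in $p$, in the sense of Corollary 1. Forgetting the signs, the order of entry, and the orthogonal component does not lower it. The exponent for LAR is about half that for FS, which is one precise sense in which LAR is the less greedy procedure.

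Our designs contain groups of nearly collinear predictors, and the lower bounds say nothing about well-conditioned designs. They show that a guarantee of short intervals must restrict the design, weaken the coverage requirement, or change the selection rule. Randomized selection is one such change, and it gives bounded length (Kivaranovic and Leeb, 2020).

Two questions remain open. We do not know whether the logarithmic dependence on $\|\theta\|$ in Theorem 3 is needed. For the lasso path, where deletions create further boundaries, we have proved only the lower bound.

## Appendix A: Proof of Lemma 4

We work in $L$, which has dimension at least 3, and write $y$ for $P_A^\perp y$. The indices in (6) come in opposite pairs $i,\bar\imath$, with $x_{\bar\imath}=-x_i$ and $c_i+c_{\bar\imath}=2$. One vector from each pair gives a basis of $L$. Put $q_i=x_i/c_i$, $u_i=x_i/\|x_i\|$, and
$$K_\lambda=\{r:x_i^Tr\le c_i\lambda\ \text{for all }i\},\qquad F_i=\{r:x_a^Tr\le c_a\,q_i^Tr\ \text{for all }a\}.$$
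Thus $F_i$ is the cone of points at which constraint $i$ is tight in some $K_\lambda$. Note that $K_0=\{0\}$.

### A.1 The cones and their walls

The first index to enter is $j$ when $c_j>0$ and $y\in F_j$. Below the knot $q_j^Ty$, the component of the residual in $L$ is
$$y-\beta(\lambda)u_j,\qquad\beta(\lambda)=(x_j^Ty-c_j\lambda)/\|x_j\| .$$
It stays in $K_\lambda$ down to the second knot
$$\max_{a:\,c_{aj}>0}\frac{x_a^T(y-u_ju_j^Ty)}{c_{aj}},\qquad c_{aj}=c_a-c_j\frac{x_a^Tx_j}{\|x_j\|^2}.$$
Let $\mathcal C_{ja}$ be the part of $F_j$ where $a$ attains this maximum, keeping only the full-dimensional cones. These have disjoint interiors. Their boundaries lie in $\partial F_j$ or in the *walls* $W_{jab}=\mathcal C_{ja}\cap\mathcal C_{jb}$. Nazarov's inequality gives $\sum_j\Gamma_\vartheta(F_j)\le CN\sqrt{\log N}$, so it remains to bound the Gaussian area of the walls.

For $y\in W_{jab}$, let $\lambda$ now denote the second knot, and put $\beta=\beta(\lambda)\ge0$. Then
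$$y=r+\beta u_j,\qquad r\in G_{jab}:=\{r\in F_j:\ q_j^Tr=q_a^Tr=q_b^Tr\},\qquad \lambda=q_j^Tr .$$
If two of $j,a,b$ are opposite, then $\lambda=0$ and $r=0$, so the wall has zero area.

For all other triples, the cone $G=G_{jab}$ is symmetric in its three indices. It lies in the subspace of codimension two given by the two equations. Let $Q_G$ be the projection onto the orthocomplement of that subspace. The area element of the wall is
$$\|Q_Gu_j\|\,d\beta\,dr . \tag{8}$$
Sums over $G$ below run over these triples, and each $G$ corresponds to at most six walls.

### A.2 Intersections of three facets

The next lemma is a Gaussian analogue of the fact that a three-dimensional polytope with $N$ facets has $O(N)$ vertices.

**Lemma 5.** *For every $\mu\in L$, unit vector $\nu$, and $B\ge0$,*
$$\sum_G\sqrt{1+B^2\|Q_G\nu\|^2}\int_G\phi_\Sigma(r-\mu)\,dr\le CN\log N,$$
*where $\phi_\Sigma$ is the centered Gaussian density with covariance $\Sigma=I+B^2\nu\nu^T$.*

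*Proof.* First let $B=0$. The face $G_{iab}$ of $F_i$ has outer normals $c_a(q_a-q_i)$ and $c_b(q_b-q_i)$. If $c_ac_b>0$, the angle between them is the angle of the triangle $q_iq_aq_b$ at $q_i$. Otherwise it is the supplement of that angle.

If the three numbers $c_i,c_a,c_b$ have the same sign, the largest angle of the triangle is at least $\pi/3$. If not, the supplement occurs at two vertices, and at one of them it is at least $\pi/2$. So we can assign each $G$ to one of its indices $i$ at which the two normals span a planar cone $\mathcal N_G$ of angle at least $\pi/3$.

A point of $G+\mathcal N_G$ has its nearest point of $F_i$ in $G$. Two different faces $G$ meet in codimension at least three. So the sets $G+\mathcal N_G$ assigned to one index $i$ overlap only in null sets, and their Gaussian measures sum to at most 1.

Let $h=\|Q_G\mu\|$. Factorizing the density and using polar coordinates on $\mathcal N_G$,
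$$\int_{G+\mathcal N_G}\phi(z-\mu)\,dz\ \ge\ \frac\pi3\int_0^\infty te^{-th-t^2/2}dt\int_G\phi(r-\mu)\,dr\ \ge\ \frac{1}{C(1+h)^2}\int_G\phi(r-\mu)\,dr .$$
Thus the faces with $h^2\le6\log N$ contribute at most $C\log N$ per index. Each of the other faces, of which there are at most $N^3$, contributes at most $e^{-h^2/2}\le N^{-3}$. This proves the case $B=0$.

For general $B$, substitute $r=\Sigma^{1/2}r'$. This replaces each $x_i$ by $\Sigma^{1/2}x_i$ and preserves all the properties used above. If $U$ has two orthonormal columns with $UU^T=Q_G$, then
$$\int_{\Sigma^{-1/2}G}\phi(r'-\Sigma^{-1/2}\mu)\,dr'=\sqrt{\det(U^T\Sigma U)}\int_G\phi_\Sigma(r-\mu)\,dr .$$
Since $\det(U^T\Sigma U)=1+B^2\|Q_G\nu\|^2$, the claim follows. ∎

### A.3 Dividing the walls into classes

Let $K_\lambda^+\supset K_\lambda$ be defined by the constraints with $c_i>0$ alone. These sets increase with $\lambda$ and contain the origin. So $D(\lambda)=\operatorname{dist}(\vartheta,K_\lambda^+)$ is continuous, nonincreasing, at most $\|\vartheta\|$, and eventually zero.

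Put $\Lambda=\log(2p+\|\vartheta\|)$ and $R=\lceil3\sqrt\Lambda\rceil$. Consider the grid formed by

- the *small* values $B=\sqrt i/R$, for integers $0\le i<100R^4$;
- the *large* values $B=10R(1.1)^i\le\|\vartheta\|$, for integers $i\ge0$.

There are at most $C\Lambda^2$ values, of which at most $C\Lambda$ are large. The *class* of a wall point is the largest grid value $B\le D(\lambda)$.

For each class $B>0$ that occurs, let $\lambda_B$ be the largest solution of $D(\lambda_B)=B$. Then $\lambda_B\ge\lambda$ throughout the class. Write
$$\vartheta=r_B+B\nu_B,$$
where $r_B$ is the projection of $\vartheta$ onto $K_{\lambda_B}^+$ and $\|\nu_B\|=1$. For $B=0$, take $r_B=\vartheta$ and interpret $K^+_{\lambda_B}$ as $L$.

We first discard a negligible part of the walls. Take a hyperplane at distance $h$ from $\vartheta$, and a unit vector $u$. The part of the hyperplane where $|u^T(y-\vartheta)|>R$ has Gaussian area at most
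$$\phi(h)\,\mathbb P(\chi_1^2>R^2-h^2)\le e^{-R^2/2}.$$
So, at a total cost of $CN^3\Lambda e^{-R^2/2}\le C$, we may assume on each wall $W_{jab}$ that
$$|u_j^T(y-\vartheta)|\le R,\qquad|\nu_B^T(y-\vartheta)|\le R\ \text{ for all large }B .$$
Since $K_\lambda^+$ lies in the halfspace of constraint $j$, we then have
$$\beta\le D(\lambda)+u_j^T(y-\vartheta)\le D(\lambda)+R . \tag{9}$$
It now suffices to show that each class has Gaussian area at most $CN\log N$.

### A.4 Small classes

Here $\beta\le11R$, by (9). Let $r_*$ be the projection of $\vartheta$ onto $K_\lambda^+$. Both $r$ and $r_*$ lie in $K_{\lambda_B}^+$, so the projection property of $r_B$ gives
$$\|r_*-r_B\|^2\le D(\lambda)^2-B^2\le R^{-2},\qquad B\nu_B^T(r-r_B)\le0 .$$
Also $u_j^T(r-r_*)\ge0$, because constraint $j$ is tight at $r$. Therefore
$$(r-r_B)^T(\beta u_j-B\nu_B)\ge-\beta/R\ge-11 .$$
As $y-\vartheta=(r-r_B)+(\beta u_j-B\nu_B)$, it follows that
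$$\phi(y-\vartheta)\le e^{11}\,\phi(r-r_B)\,e^{-\|\beta u_j-B\nu_B\|^2/2}.$$
Integrate over $\beta$ using (8), and apply Lemma 5 with identity covariance and $\mu=r_B$. The class has area at most $CN\log N$.

### A.5 Large classes

Let $\beta'=\max\{\beta(\lambda_B),0\}\le\beta$. The point $y-\beta'u_j$ is the projection of $y$ onto the halfspace of constraint $j$ at $\lambda_B$. It belongs to $K_{\lambda_B}^+$, because $\lambda_B\ge\lambda$. So it is also the projection of $y$ onto $K_{\lambda_B}^+$, and
$$\beta'\ge\nu_B^T(y-r_B)\ge B-R\ge0.9B .$$
By (9), $\beta\le1.2B$. Hence $\kappa=\beta/\beta'$ lies in $[1,4/3]$.

Put $\Delta=\beta'u_j-B\nu_B$. This is the difference between the residuals of $y$ and $\vartheta$ after projection onto the same convex set. The residual map is firmly nonexpansive, which means that $\Delta^T(y-\vartheta)\ge\|\Delta\|^2$. Since $r-\vartheta+\kappa B\nu_B=(y-\vartheta)-\kappa\Delta$, we get
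$$\|r-\vartheta+\kappa B\nu_B\|^2\le\|y-\vartheta\|^2-\kappa(2-\kappa)\|\Delta\|^2\le\|y-\vartheta\|^2-\tfrac89\|\Delta\|^2 .$$

Let $\Sigma=I+B^2\nu_B\nu_B^T$. By the Cauchy–Schwarz inequality, $x^2/(1+B^2)\le(x+\kappa B)^2+\kappa^2$ for all real $x$. Using this in the direction $\nu_B$ gives
$$\phi(y-\vartheta)\le C\sqrt{1+B^2}\ \phi_\Sigma(r-\vartheta)\,e^{-4\|\Delta\|^2/9}. \tag{10}$$

Next, $|\beta'-B|\le\|\Delta\|$, and so $B\|u_j-\nu_B\|\le2\|\Delta\|$. Therefore
$$\sqrt{1+B^2}\,\|Q_Gu_j\|\le1+B\|Q_G\nu_B\|+2\|\Delta\|\le C(1+\|\Delta\|)\sqrt{1+B^2\|Q_G\nu_B\|^2}. \tag{11}$$

For fixed $r$, the knot $\lambda$ is fixed, and so is $\beta-\beta'=c_j(\lambda_B-\lambda)/\|x_j\|$. Thus
$$\int(1+\|\Delta\|)\,e^{-4\|\Delta\|^2/9}\,d\beta\le C\int e^{-(\beta'-B)^2/4}\,d\beta'\le C .$$
Combining this with (8), (10) and (11), the class has area at most
$$C\sum_G\sqrt{1+B^2\|Q_G\nu_B\|^2}\int_G\phi_\Sigma(r-\vartheta)\,dr\le CN\log N,$$
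by Lemma 5. Summing over the at most $C\Lambda^2$ classes gives $Cp\Lambda^3$, which proves Lemma 4. ∎

## References

Bachoc, F., Preinerstorfer, D. and Steinberger, L. (2020). Uniformly valid confidence intervals post-model-selection. *Annals of Statistics* 48, 440–463.

Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. *Annals of Statistics* 32, 407–499.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Gärtner, B., Jaggi, M. and Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry* 3, 168–195.

Kivaranovic, D. and Leeb, H. (2020). A (tight) upper bound for the length of confidence intervals with conditional coverage. arXiv:2007.12448.

Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *Journal of the American Statistical Association* 116, 845–857.

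Klivans, A., O'Donnell, R. and Servedio, R. (2008). Learning geometric concepts via Gaussian surface area. *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, 541–550.

Ledoux, M. (1994). Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bulletin des Sciences Mathématiques* 118, 485–510.

Lee, J., Sun, D., Sun, Y. and Taylor, J. (2016). Exact post-selection inference, with application to the lasso. *Annals of Statistics* 44, 907–927.

Mairal, J. and Yu, B. (2012). Complexity analysis of the lasso regularization path. *Proceedings of the 29th International Conference on Machine Learning*.

Montúfar, G., Pascanu, R., Cho, K. and Bengio, Y. (2014). On the number of linear regions of deep neural networks. *Advances in Neural Information Processing Systems* 27.

Ota, H. (2027). Poisson geometry of selective inference in proportional dimensions. arXiv:2612.41785.

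Telgarsky, M. (2016). Benefits of depth in neural networks. *Proceedings of the 29th Conference on Learning Theory*.

Tibshirani, R. J., Taylor, J., Lockhart, R. and Tibshirani, R. (2016). Exact post-selection inference for sequential regression procedures. *Journal of the American Statistical Association* 111, 600–620. arXiv:1401.3889.
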